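# Polarization Without a Scale: Ordinal Dominance for the Minimal Effort to Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimal Effort to Consensus measure $\mathrm{MEC}_{\alpha,\beta}$ of Aranda et al. needs numerical opinions, while surveys record ordered categories. We determine exactly when one histogram is at most as polarized as another under every increasing coding of the categories, the same coding being used for both. For each $\alpha,\beta\ge1$, the variance included, we give a necessary and sufficient test. It takes linearly many real operations and yields a reversing coding when it fails. For fixed $\alpha$, the ranking holds for all $\beta$ exactly when it holds for every convex cost with log-concave marginal, and exactly when finitely many tail inequalities hold. For $\alpha=1$ and equal population sizes, this is also the ranking shared by all pairwise measures with convex alienation. Among smooth costs, log-concavity is necessary for this equivalence, and it amounts to a minority principle.

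## 1 Introduction

Most evidence about polarization comes from questions whose answers run from "strongly disagree" to "strongly agree". Such answers have an order but no distances. To compute a variance, or any other measure built on distance, the analyst must choose numbers for them, and a finding that polarization has risen may depend on that choice. For means the remedy is classical: a comparison survives every increasing coding exactly when there is first-order stochastic dominance. This paper supplies the counterpart for the effort needed to reach consensus.

Earlier work mostly avoids the choice of numbers. Allison and Foster [1] observed that recoding can reverse comparisons of dispersion, and proposed to compare histograms with a common median by their spread around it. Ordinal polarization indices have been built on their order [2, 12]. Zheng [18] showed that requiring Lorenz dominance under every coding is too demanding to be useful. Neither approach tells us when a given cardinal measure returns the same verdict under all codings. In particular, the Allison–Foster order does not guarantee this for the variance (Example 1).

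We study the question for the family recently introduced by Aranda et al. [3]. If mass $\pi_i$ holds opinion $x_i$, their *Minimal Effort to Consensus* is

$$\mathrm{MEC}_{\alpha,\beta}(\pi,x)=\min_y\sum_i\pi_i^\alpha|x_i-y|^\beta .$$

Here $\alpha\ge1$ expresses identification and $\beta\ge1$ expresses alienation. The family contains the variance and the mean absolute deviation. Its authors evaluate it on a five-point scale, ask how it depends on its parameters, and present it as conceptually different from the pairwise approach of Esteban and Ray [7]. Our results concern all three points.

**Effort and antagonism.** For fixed $\alpha$, we characterize the comparisons that hold for every coding and every $\beta$ (Theorem 1). For $\alpha=1$ and equal total masses, $\pi$ is at most as polarized as $\rho$ in this sense if and only if

$$\pi(A)\,\pi(B)\le\rho(A)\,\rho(B)$$

for every lower tail $A$ and upper tail $B$ that are disjoint. This is also the condition under which all pairwise measures with convex alienation agree. In this case, therefore, resistance to consensus and pairwise antagonism define the same order once the coding and the shape of the cost are left open. No common median is needed, and the equivalence extends to arbitrary probability measures on partially ordered opinion spaces.

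**The admissible costs.** The same comparisons hold for every convex cost whose marginal cost is log-concave. Among smooth costs this class cannot be enlarged. It consists exactly of the costs under which a category holding at least half of the population bears at most half of the effort (Theorem 2). This property extends the two-group Minority Principle of [3].

**An exact test for fixed parameters.** For every $(\alpha,\beta)$, including the pair $(2,1.15)$ used in [3], we give an explicit linear-time test of whether a comparison survives all codings (Proposition 1 and Theorem 3). To our knowledge the test is new even for the variance. For $\alpha=1$ and equal masses, a comparison that survives all codings at one value of $\beta$ does so at every smaller value (Theorem 4).

Section 2 sets up the notation. Section 3 treats all $\beta$ at once, Section 4 identifies the admissible costs, and Section 5 treats fixed $\beta$. Section 6 discusses earlier work and open questions. All proofs are in the appendix.

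## 2 Preliminaries

We consider $n\ge2$ ordered categories.

**Definition 1 (Histograms and Codings).** A *histogram* is a nonzero vector $\pi\in\mathbb R_{\ge0}^n$. Its *mass* is $\Sigma\pi=\sum_i\pi_i$, and $\pi^\alpha$ denotes the vector $(\pi_i^\alpha)_i$. A *coding* is a real vector $x$ with $x_1<\dots<x_n$.

An increasing affine change of coding multiplies $\mathrm{MEC}_{\alpha,\beta}$ by a positive constant. Comparisons by this measure are therefore unchanged if codings are confined to $[0,1]$, as opinions are in [3].

We shall also need costs other than powers.

**Definition 2 (Costs).** A *cost* is a function $\varphi(t)=\int_0^{|t|}\psi$, where the *marginal cost* $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing. The cost is *regular* if $\log\psi$ is concave. We put

$$\mathrm{MEC}_{\alpha,\varphi}(\pi,x)=\min_y\sum_i\pi_i^\alpha\,\varphi(x_i-y).$$

The minimum is attained in $[x_1,x_n]$. Regular costs include $|t|^\beta$ for $\beta\ge1$, the Huber cost, $\cosh t-1$ and $e^{|t|}-1$. The cost $e^{t^2}-1$ is not regular.

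**Definition 3 (Pairwise Antagonism).** An *alienation function* is a convex function $a:[0,\infty)\to[0,\infty)$ with $a(0)=0$. We put

$$\mathrm{PA}_{\alpha,a}(\pi,x)=\sum_{k<l}\pi_k^\alpha\pi_l^\alpha\,a(x_l-x_k).$$

These sums weight the two groups of a pair symmetrically. The Esteban–Ray index itself uses unequal exponents and is not one of them.

**Definition 4 (Ordinal Dominance).** We write $\pi\preceq_{\alpha,\beta}\rho$ if $\mathrm{MEC}_{\alpha,\beta}(\pi,x)\le\mathrm{MEC}_{\alpha,\beta}(\rho,x)$ for every coding $x$.

All the measures above are continuous in $x$. An inequality that holds for all codings thus holds for all nondecreasing vectors.

Throughout, $u=\pi^\alpha$ and $v=\rho^\alpha$. For a set $I$ of categories we write $u(I)=\sum_{i\in I}u_i$. The weights of the *lower tail* $\{1,\dots,i\}$ and the *upper tail* $\{j,\dots,n\}$ are written $u_{\le i}$ and $u_{\ge j}$, and likewise for $v$.

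## 3 Effort and Antagonism

We start with $\beta=1$, where the measure is linear in the coding and the answer is elementary.

**Proposition 1 (Linear Cost).** *We have $\pi\preceq_{\alpha,1}\rho$ if and only if*

$$\min(u_{\le i},u_{\ge i+1})\le\min(v_{\le i},v_{\ge i+1})\qquad\text{for }1\le i<n.\tag{M}$$

For $\alpha=1$, equal masses and a common median, (M) is the Allison–Foster order. It no longer suffices when $\beta>1$.

**Example 1.** Let $\pi=(10,20,70)$ and $\rho=(10,30,60)$. Thus $\rho$ arises by moving ten respondents away from the median, and (M) holds for $\alpha=1$. Under the coding $(0,0.5,1)$, the values of $\mathrm{MEC}_{1,2}$ are $11$ for $\pi$ and $11.25$ for $\rho$. Under the coding $(0,0.7,1)$ they are $9.24$ and $9.09$. ∎

### 3.1 The Equivalence Theorem

The missing condition compares the weight of the pairs that have one member in each of two opposite tails:

$$u_{\le i}\,u_{\ge j}\le v_{\le i}\,v_{\ge j}\qquad\text{for }1\le i<j\le n.\tag{P}$$

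**Theorem 1 (Equivalence).** *Fix $\alpha\ge1$ and histograms $\pi,\rho$. The following are equivalent.*

1. *$\pi\preceq_{\alpha,\beta}\rho$ for every $\beta\ge1$.*
2. *$\mathrm{MEC}_{\alpha,\varphi}(\pi,x)\le\mathrm{MEC}_{\alpha,\varphi}(\rho,x)$ for every regular cost $\varphi$ and every coding $x$.*
3. *Conditions (M) and (P) hold.*

*Suppose in addition that $\Sigma\pi^\alpha\ge\Sigma\rho^\alpha$, as happens when $\alpha=1$ and the masses are equal. Then these statements are also equivalent to each of the following.*

4. *Condition (P) holds.*
5. *$\mathrm{PA}_{\alpha,a}(\pi,x)\le\mathrm{PA}_{\alpha,a}(\rho,x)$ for every alienation function $a$ and every coding $x$.*

The main implication is from 3 to 2. The difficulty is that the two populations have different optimal consensus points, and both points move with the coding.

The argument has two stages. We first treat the single cost $e^{|t|}-1$. Moving the consensus point by $y>0$ then multiplies marginal costs by $e^y$ on the left and by $e^{-y}$ on the right. Condition (P) lets us choose $y$ so that these factors offset the differences between the tails, and (M) controls the interval between the two points. We then split a general regular cost into exponential costs, each applied to a different recoding of the scale. This stage uses the fact that (M) and (P) do not refer to the coding.

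**Example 2.** Let $\pi=(5,5,10,70,10)$ and $\rho=(20,20,20,20,20)$. The medians differ, so the Allison–Foster order does not apply. The largest ratio between the two sides of (P) is $2/3$ for $\alpha=1$ and $101/128$ for $\alpha=2$. In both cases $\Sigma\pi^\alpha\ge\Sigma\rho^\alpha$. Hence $\pi\preceq_{\alpha,\beta}\rho$ for $\alpha\in\{1,2\}$ and every $\beta$. ∎

*Remark.* The equivalence fails for a single coding. Take $\pi=(0,2,0,2,0)$, $\rho=(1,0,2,0,1)$ and $x=(0,0.2,0.5,0.8,1)$. Every alienation function satisfies $4a(0.6)\le4a(0.5)+a(1)$, yet the values of $\mathrm{MEC}_{1,1}$ are $1.2$ and $1$. The hypothesis on $\Sigma\pi^\alpha$ is also needed: for $\alpha=2$, the histograms $\pi=(1,1,1,1)$ and $\rho=(3,0,0,1)$ satisfy (P) but not (M).

When there is no dominance, the theorem still determines how far the choice of coding and exponent can move a comparison.

**Corollary 1 (Sharp Ratio).** *If every category is occupied in $\rho$, then*

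$$\sup_{x,\ \beta\ge1}\frac{\mathrm{MEC}_{\alpha,\beta}(\pi,x)}{\mathrm{MEC}_{\alpha,\beta}(\rho,x)}
=\max\left\{\max_{i<n}\frac{\min(u_{\le i},u_{\ge i+1})}{\min(v_{\le i},v_{\ge i+1})},\ \max_{i<j}\sqrt{\frac{u_{\le i}\,u_{\ge j}}{v_{\le i}\,v_{\ge j}}}\right\}.$$

### 3.2 Ordered Opinion Spaces

For $\alpha=1$, neither finite support nor a total order is needed. Let $S$ be a measurable space with a partial order. A *score* is a bounded, measurable, nondecreasing function $x:S\to\mathbb R$. For instance, $S$ may consist of the answer profiles to several questions, and a score is then any monotone way of combining the answers into one number.

**Corollary 2 (Ordered Spaces).** *For probability measures $\mu,\nu$ on $S$, the following are equivalent.*

1. *$\min_y\int|x-y|^\beta d\mu\le\min_y\int|x-y|^\beta d\nu$ for every score $x$ and every $\beta\ge1$.*
2. *The same holds with every regular cost in place of $|\cdot|^\beta$.*
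3. *For every score $x$ and alienation function $a$, the integral of $a(|x(p)-x(q)|)$ is at most as large under $\mu\otimes\mu$ as under $\nu\otimes\nu$.*
4. *$\mu(A)\mu(B)\le\nu(A)\nu(B)$ whenever $A$ is a measurable lower set, $B$ is a measurable upper set, and $A\cap B=\emptyset$.*

**Example 3.** Draw an odd number of opinions independently from a law $\nu$ on $[0,1]$, and let $\mu$ be the law of their median. A tail of probability $p$ under $\nu$ has probability $h(p)$ under $\mu$. Here $h(0)=0$, $h(1-p)=1-h(p)$, and $h$ is convex on $[0,\frac12]$, so that $h(p)\le p$ on that interval.

Statement 4 asks that $h(p)h(q)\le pq$ whenever $p+q\le1$. This is clear if $pq=0$ or $p,q\le\frac12$. If $q>\frac12$ and $p>0$, convexity gives

$$h(p)h(q)\le\frac{p}{1-q}\,h(1-q)\bigl(1-h(1-q)\bigr)\le pq .$$

Adopting the median of a random panel therefore never raises the minimal effort under a regular cost. For the variance this is a theorem of Yang [17]. ∎

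## 4 The Role of the Minority Principle

Aranda et al. show that, with two groups and a power cost, the smaller group bears the larger share of the effort [3]. One may ask for the same when the minority is spread over several categories. This requirement singles out the costs covered by Theorem 1.

Call a cost *smooth* if $\psi(0+)=0$ and $\psi$ has a continuous positive derivative on $(0,\infty)$. The optimal consensus point $y^*$ is then unique.

**Theorem 2 (Admissible Costs).** *For a smooth cost $\varphi$ and $\alpha=1$, the following are equivalent.*

1. *$\varphi$ is regular.*
2. *For every $n$, histogram $\pi$ and coding $x$, a category holding at least half of the mass contributes at most half of the effort $\sum_i\pi_i\varphi(x_i-y^*)$.*
3. *For every $n$ and all histograms $\pi,\rho$ of equal mass that satisfy (P), we have $\mathrm{MEC}_{1,\varphi}(\pi,x)\le\mathrm{MEC}_{1,\varphi}(\rho,x)$ for every coding $x$.*

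The proof writes the cost as a function of the marginal cost. Regularity says that this function is convex, and statement 2 then follows from Jensen's inequality. If the function is not convex, three categories suffice to violate both 2 and 3.

## 5 Dominance for Fixed Parameters

We now fix $\beta>1$ and put $s=1/(\beta-1)$. Conditions (M) and (P) remain sufficient, but they need not be necessary. For $\beta=2$, dominance says that a quadratic form in the gaps $x_{i+1}-x_i$ is nonnegative on the positive orthant. For general forms this is a co-NP-complete property [13]. Here there is an explicit answer for every $\beta$.

### 5.1 An Exact Test

For $a,b\ge0$ define

$$\Omega(a,b)=\sup_{t\ge0}\bigl[a(t+1)^\beta-bt^\beta\bigr]=
\begin{cases}0&\text{if }a=0,\\ a\bigl(1-(a/b)^s\bigr)^{-1/s}&\text{if }0<a<b,\\ \infty&\text{if }a>0\text{ and }a\ge b.\end{cases}\tag{1}$$

If $a<b$, the supremum is attained where $t/(t+1)=(a/b)^s$. For $\beta=2$ its value is $ab/(b-a)$.

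Categories that are empty in both histograms do not affect dominance, and we delete them. Every nonempty set $B$ of categories then has a *ratio* $r_B=u(B)/v(B)\in[0,\infty]$.

**Definition 5 (Pooling).** Start with the blocks $\{1\},\dots,\{k\}$. As long as some block has a smaller ratio than the next block, merge the two. Summing over the final blocks, put

$$H_k=\sum_B\Omega\bigl(u(B),v(B)\bigr).$$

The pooling does not involve $\beta$, and $H_k$ does not depend on the order of the merges (Lemma 3).

Call an upper tail $\{j,\dots,n\}$ with $j\ge2$ *overweight* if $u_{\ge j}>v_{\ge j}$. Overweight lower tails are defined symmetrically.

**Theorem 3 (Exact Test).** *Let $\alpha\ge1$ and $\beta>1$. Then $\pi\preceq_{\alpha,\beta}\rho$ if and only if*

$$H_{j-1}\le\Omega(v_{\ge j},u_{\ge j})\qquad\text{for every overweight upper tail }\{j,\dots,n\},\tag{T}$$

*and (T) also holds after the order of the categories is reversed. The test takes $O(n)$ arithmetic operations, comparisons and evaluations of $\Omega$.*

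Intuitively, an overweight tail draws the consensus point of $\pi$ toward itself. The right side of (T) measures what the tail saves by this move, and the left side is the most that the move can cost the other categories. When (T) fails, the proof constructs a reversing coding from the pooled blocks.

Applying the test to $u$ and $Rv$ decides whether $\mathrm{MEC}_{\alpha,\beta}(\pi,x)\le R\,\mathrm{MEC}_{\alpha,\beta}(\rho,x)$ for all $x$. Bisection on $R$ therefore gives the sharp ratio for fixed parameters whenever it is finite.

**Example 4.** Let $\alpha=1$, $c>0$, $\pi=(2,1,c+2)$ and $\rho=(3,2,c)$. No lower tail is overweight and no pooling occurs. The condition for $j=2$ is $\Omega(2,3)\le\Omega(c+2,c+3)$, which always holds by (1). The test thus reduces to

$$\Omega(2,3)+\Omega(1,2)\le\Omega(c,c+2).$$

For the variance this reads $8\le c(c+2)/2$, that is, $c\ge\sqrt{17}-1\approx3.12$. By comparison, dominance for $\beta=1$ means $c\ge3$, and dominance for all $\beta$ means $c\ge4$. ∎

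### 5.2 The Critical Exponent

Example 4 suggests that dominance becomes harder to obtain as $\beta$ grows.

**Theorem 4 (Critical Exponent).** *Suppose that $\Sigma\pi^\alpha\ge\Sigma\rho^\alpha$. Then the set of $\beta\ge1$ with $\pi\preceq_{\alpha,\beta}\rho$ is empty, an interval $[1,\beta^*]$, or $[1,\infty)$. Every $\beta^*\in[1,\infty)$ occurs with $\alpha=1$, three categories and equal masses.*

The proof rewrites (T) as a comparison of quasi-arithmetic means whose generators become more convex as $\beta$ increases.

The hypothesis cannot be dropped. For $\alpha=2$, $\pi=(1,1,1,1)$ and $\rho=(3,0,0,1)$, dominance fails at $\beta=1$. It holds at $\beta=3$, where (T) consists of $\Omega(1,9)=2.25\le\Omega(1,3)\approx5.60$ and $\Omega(2,9)\approx7.16\le\Omega(1,2)\approx11.66$.

## 6 Conclusions and Related Work

We have determined which comparisons by minimal effort to consensus follow from ordinal data alone. For fixed parameters they are decided by (M) or (T), and for all $\beta$ at once by (M) and (P). Like Atkinson's theorem on inequality [4], Theorem 1 replaces unanimity over a class of measures by a condition that can be read from the data.

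The closest work on ordinal data is that of Allison and Foster [1] and the polarization theory that followed it [2, 12], including extensions to different medians [16]. We claim no novelty for Proposition 1. Gravel, Magdalou and Moyes [8] obtain other orders from transfer principles, and Kaplan and Zhao [11] study what ordinal data imply about latent interquantile ranges. Bond and Lang [6] document how fragile comparisons of means can be in practice.

That (P) suffices for the variance follows from Hoeffding's covariance identity. The identity was used in this way to bound variances of order statistics and system lifetimes [14, 10]. It applies because the variance is itself a pairwise sum, which is not true of minimal effort in general. Theorem 1 extends the conclusion to all regular costs, and Theorem 3 replaces the sufficient condition by an exact one.

Several of our tools are classical. Definition 5 is the pool-adjacent-violators procedure [5], and its use in Lemma 3 follows the idea of Halperin's level function [9]. Writing $x^\beta$ as a sum of steps, as we do for Theorem 3, is a standard device in weighted inequalities for monotone functions. Lemma 2 is an infimal convolution in the sense of [15].

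Our results keep $\alpha$ fixed and assume that both populations use the categories in the same way. A finite criterion for all $\alpha$ at once remains open. So does the case of several questions that are coded separately and combined by Euclidean distance. Sampling error, and codings restricted to lie near equal spacing, also deserve study.

# Appendix

## A Proofs for Effort and Antagonism

For nonnegative weights $w$ and a nondecreasing vector $x$, put

$$L_w(t)=\sum_{i:\,x_i<t}w_i,\qquad R_w(t)=\sum_{i:\,x_i>t}w_i,\qquad E_w(y)=\sum_iw_i\,\varphi(x_i-y).$$

Integrating the marginal cost between each $x_i$ and $y$ gives

$$E_w(y)=\int_{-\infty}^yL_w(t)\,\psi(y-t)\,dt+\int_y^\infty R_w(t)\,\psi(t-y)\,dt.\tag{2}$$

We write $z_+=\max(z,0)$.

### A.1 Proof of Proposition 1

For $\psi=1$, formula (2) gives $E_u(y)\ge\int\min(L_u,R_u)$, with equality at a weighted median. Hence

$$\mathrm{MEC}_{\alpha,1}(\pi,x)=\sum_{i<n}(x_{i+1}-x_i)\min(u_{\le i},u_{\ge i+1}).$$

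The same formula holds for $\rho$, and the gaps are arbitrary positive numbers. ∎

### A.2 The Exponential Cost

Let $\eta(t)=e^{|t|}-1$.

**Lemma 1.** *Assume (M) and (P). For every nondecreasing $x$ with $x_1\le0\le x_n$ there is a real $y$ such that*

$$\sum_iu_i\,\eta(x_i-y)\le\sum_iv_i\,\eta(x_i).$$

*Proof.* If $R_u\le R_v$ on $(0,\infty)$ and $L_u\le L_v$ on $(-\infty,0)$, then $y=0$ works by (2). The hypotheses are invariant under reversing the scale, so we may assume that $R_u(t)>R_v(t)$ for some $t>0$.

**Choice of the point.** Consider

$$Y=\{z\ge0:\ R_u(t)\le e^zR_v(t)\text{ for all }t>z\}.$$

This set contains $x_n$ and does not contain $0$. Let $y=\inf Y$. Any $t>y$ exceeds elements of $Y$ arbitrarily close to $y$, so

$$R_u(t)\le e^yR_v(t)\qquad\text{for }t>y.\tag{3}$$

Thus $y\in Y$ and $y>0$.

No $z\in(0,y)$ belongs to $Y$. For each such $z$ there is therefore an index $j$ with $x_j>z$ and $u_{\ge j}>e^zv_{\ge j}$. Some index occurs along a sequence $z\uparrow y$, and it satisfies

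$$x_j\ge y,\qquad u_{\ge j}>v_{\ge j},\qquad u_{\ge j}\ge e^yv_{\ge j}.$$

Since $x_1\le0$, we have $j\ge2$.

**Bounds to the left of the point.** Let $t<y$. The categories with $x_i<t$ all precede $j$. By (P),

$$L_u(t)\,u_{\ge j}\le L_v(t)\,v_{\ge j}\le e^{-y}L_v(t)\,u_{\ge j}.$$

As $u_{\ge j}>0$, this gives

$$L_u(t)\le e^{-y}L_v(t)\qquad\text{for }t<y.\tag{4}$$

By (M), $\min(u_{\le j-1},u_{\ge j})\le v_{\ge j}<u_{\ge j}$, so $u_{\le j-1}\le v_{\ge j}$. Hence

$$L_u(t)\le v_{\ge j}\le R_v(t)\qquad\text{for }0<t<y.\tag{5}$$

**Comparison.** Inequalities (4), (5) and (3) give, in turn,

$$\begin{aligned}
\int_{-\infty}^0L_u(t)e^{y-t}\,dt&\le\int_{-\infty}^0L_v(t)e^{-t}\,dt,\\
\int_0^yL_u(t)e^{y-t}\,dt&\le v_{\ge j}\,(e^y-1)\le\int_0^yR_v(t)e^{t}\,dt,\\
\int_y^\infty R_u(t)e^{t-y}\,dt&\le\int_y^\infty R_v(t)e^{t}\,dt.
\end{aligned}$$

By (2), their sum is $E_u(y)\le E_v(0)$ for the cost $\eta$. ∎

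### A.3 Splitting a Regular Cost

**Lemma 2.** *Suppose that $h=\log\psi$ is the minimum of finitely many affine functions with positive slopes. Then there are numbers $\lambda_k,c_k>0$ and odd nondecreasing functions $\xi_k$, for $k=1,\dots,m$, such that*

$$t=\sum_k\lambda_k\xi_k(t),\qquad\varphi(t)=\sum_k\lambda_kc_k\,\eta(\xi_k(t))\tag{6}$$

*for all real $t$, and*

$$\varphi\Bigl(\sum_k\lambda_kz_k\Bigr)\le\sum_k\lambda_kc_k\,\eta(z_k)\tag{7}$$

*for all real $z_1,\dots,z_m$.*

*Proof.* Extend $h$ and $\psi$ continuously to $0$. The inverse $h^{-1}:[h(0),\infty)\to[0,\infty)$ is increasing, convex and piecewise affine, and it vanishes at $h(0)$. Thus

$$h^{-1}(\tau)=\sum_k\lambda_k(\tau-\tau_k)_+$$

for some $\lambda_k>0$ and $h(0)=\tau_1<\dots<\tau_m$. Put

$$c_k=e^{\tau_k},\qquad\xi_k(t)=\operatorname{sgn}(t)\,\bigl(h(|t|)-\tau_k\bigr)_+ .$$

The first identity in (6) is immediate.

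For $t\ge0$ we have $c_k\eta(\xi_k(t))=(\psi(t)-c_k)_+$. This function is continuous, vanishes at $0$, and has derivative $\psi(t)\xi_k'(t)$ outside a finite set. Since $\sum_k\lambda_k\xi_k'=1$ outside a finite set, the second identity follows by integration and evenness.

For (7), let $t=\sum_k\lambda_kz_k$. By evenness we may assume that $t\ge0$. The number $\psi(t)$ is a subgradient of the convex function $c_k\eta$ at $\xi_k(t)$. Indeed, if $\xi_k(t)>0$ it is the derivative there. Otherwise $0<\psi(t)\le c_k$, and the subdifferential at $0$ is $[-c_k,c_k]$. Therefore

$$\sum_k\lambda_kc_k\eta(z_k)\ge\varphi(t)+\psi(t)\sum_k\lambda_k\bigl(z_k-\xi_k(t)\bigr)=\varphi(t).\qquad∎$$

### A.4 Proof of Theorem 1

**3 implies 2.** Suppose first that $\varphi$ is as in Lemma 2. Translate the coding so that $0$ minimizes $E_v$ and $x_1\le0\le x_n$. Each vector $(\xi_k(x_i))_i$ satisfies the hypotheses of Lemma 1. Hence there is $y_k$ with

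$$\sum_iu_i\,\eta\bigl(\xi_k(x_i)-y_k\bigr)\le\sum_iv_i\,\eta\bigl(\xi_k(x_i)\bigr).$$

Put $y=\sum_k\lambda_ky_k$. Then $x_i-y=\sum_k\lambda_k(\xi_k(x_i)-y_k)$, so (7) and (6) give

$$E_u(y)\le\sum_k\lambda_kc_k\sum_iu_i\,\eta\bigl(\xi_k(x_i)-y_k\bigr)\le\sum_k\lambda_kc_k\sum_iv_i\,\eta\bigl(\xi_k(x_i)\bigr)=E_v(0).$$

This proves statement 2 for such costs.

Now let $\varphi$ be any regular cost. Choose supporting lines $\ell_1,\ell_2,\dots$ of the concave function $\log\psi$ at a dense sequence of points of $(0,\infty)$. Their slopes are nonnegative. The marginal costs

$$\psi_N(t)=\exp\Bigl(t/N+\min_{k\le N}\ell_k(t)\Bigr)$$

satisfy the hypothesis of Lemma 2. They converge pointwise to $\psi$ and are bounded by $e^{t+\ell_1(t)}$. The corresponding costs thus converge to $\varphi$ uniformly on bounded sets. All minima are attained in $[x_1,x_n]$, so the inequality passes to the limit.

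**2 implies 1.** The costs $|t|^\beta$ are regular.

**1 implies 3.** Proposition 1 gives (M). For (P), fix $i<j$. Let $x$ equal $-1$ up to category $i$, equal $1$ from category $j$ on, and equal $0$ in between. For weights $w$, put $a=w_{\le i}$ and $b=w_{\ge j}$, and let $m$ be the remaining weight. The minimal effort is

$$M_\beta=\min_{|y|\le1}\bigl[a(1+y)^\beta+m|y|^\beta+b(1-y)^\beta\bigr].$$

Taking $y=\tau/\beta$ shows that

$$\limsup_{\beta\to\infty}M_\beta\le\inf_\tau\,(ae^\tau+be^{-\tau})=2\sqrt{ab}.$$

If $ab>0$, dropping the middle term and minimizing gives, with $s=1/(\beta-1)$,

$$M_\beta\ge2\Bigl(\frac{a^{-s}+b^{-s}}2\Bigr)^{-1/s}\longrightarrow2\sqrt{ab}.$$

So $M_\beta\to2\sqrt{ab}$ in all cases. Applying this to $u$ and $v$ gives (P).

**3 is equivalent to 4 when $\Sigma u\ge\Sigma v$.** We must derive (M) from (P). Fix $i<n$. Let $a\le b$ be the numbers $u_{\le i},u_{\ge i+1}$ in increasing order, and let $c\le d$ be the corresponding numbers for $v$. Then $ab\le cd$ and $a+b\ge c+d$. If $a>c$, then $(a-c)(b-c)>0$, so $ab>c(a+b-c)\ge cd$. This contradiction shows that $a\le c$.

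**4 is equivalent to 5.** For the alienation function $a(t)=(t-r)_+$ with $r\ge0$,

$$\mathrm{PA}_{\alpha,a}(\pi,x)=\int_{\mathbb R}L_u(t)\,R_u(t+r)\,dt.$$

Condition (P) bounds the integrand by the corresponding one for $v$. On the finite set of distances $x_l-x_k$, every alienation function agrees with a nonnegative combination of such functions. So 4 implies 5.

Conversely, for the vector with values $-1,0,1$ used above and $a(t)=(t-1)_+$, the two pairwise sums are $u_{\le i}u_{\ge j}$ and $v_{\le i}v_{\ge j}$. ∎

### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, let $R>0$. Replacing $\rho$ by $R^{1/\alpha}\rho$ multiplies both $v$ and $\mathrm{MEC}_{\alpha,\beta}(\rho,x)$ by $R$. By Theorem 1, the supremum is at most $R$ exactly when $u$ and $Rv$ satisfy (M) and (P). These conditions say that $R$ is at least the stated maximum. ∎

For Corollary 2, assume statement 4. The level sets of a score with finitely many values form ordered categories. Their lower and upper tails are lower and upper sets of $S$, so the resulting histograms satisfy (P). Theorem 1 gives statements 1, 2 and 3 for such scores. Any score $x$ is the uniform limit of the scores $\lfloor Nx\rfloor/N$, so these statements hold in general.

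Conversely, let $A,B$ be as in statement 4. Every coding of the three categories $A$, $S\setminus(A\cup B)$, $B$ defines a score. By Theorem 1, each of statements 1, 2 and 3 implies $\mu(A)\mu(B)\le\nu(A)\nu(B)$. ∎

## B Proof of Theorem 2

Extend $\psi$ to the odd function $\varphi'$, and put $K=\varphi\circ\psi^{-1}$ on the interval $\psi(\mathbb R)$. The function $K$ is even and continuous, and $K(0)=0$. For $t>0$,

$$K'(\psi(t))=\frac{\psi(t)}{\psi'(t)}=\frac1{(\log\psi)'(t)}>0 .$$

So $\varphi$ is regular if and only if $K$ is convex on the positive part of its domain. In that case $K$ is convex on its whole domain.

**1 implies 2 and 3.** Statement 3 follows from Theorem 1. For statement 2, let category $m$ hold at least half of the mass, and let $W\le\pi_m$ be the remaining mass. If $W=0$, the effort is zero. Otherwise put $\gamma_i=\psi(x_i-y^*)$. Optimality gives $\sum_i\pi_i\gamma_i=0$. Jensen's inequality, followed by convexity and $K(0)=0$, gives

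$$\sum_{i\ne m}\pi_iK(\gamma_i)\ge W\,K\Bigl(\frac{\pi_m\gamma_m}{W}\Bigr)\ge\pi_mK(\gamma_m).$$

Since $K(\gamma_i)=\varphi(x_i-y^*)$, this is statement 2.

**If 1 fails, then 2 and 3 fail.** A continuous function that is not convex is not midpoint convex. So there are $\gamma_1>\gamma_2>0$ in the domain of $K$, with mean $\gamma_3$, such that $K(\gamma_1)+K(\gamma_2)<2K(\gamma_3)$. Take

$$\rho=(1,1,2),\qquad x=\bigl(-\psi^{-1}(\gamma_1),\,-\psi^{-1}(\gamma_2),\,\psi^{-1}(\gamma_3)\bigr).$$

The optimal point of $\rho$ is $0$. The function

$$D(y)=2\varphi(x_3-y)-\varphi(x_1-y)-\varphi(x_2-y)$$

is positive at $0$, so statement 2 fails.

For $0<\varepsilon<1$, the histogram $\pi=(1-\varepsilon,1-\varepsilon,2+2\varepsilon)$ has the same mass as $\rho$. It satisfies (P), because $(1-\varepsilon)(3+\varepsilon)\le3$ and $(1-\varepsilon)(1+\varepsilon)\le1$. Its optimal point $y_\varepsilon$ tends to $0$ with $\varepsilon$, since $0$ is the unique minimizer for $\rho$. For small $\varepsilon$, therefore,

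$$\mathrm{MEC}_{1,\varphi}(\pi,x)=E_\rho(y_\varepsilon)+\varepsilon D(y_\varepsilon)>\mathrm{MEC}_{1,\varphi}(\rho,x).$$

So statement 3 fails. ∎

## C Proofs for Dominance for Fixed Parameters

In this appendix $\varphi(t)=|t|^\beta$ with $\beta>1$, and no category is empty in both histograms.

### C.1 The Meaning of Pooling

**Lemma 3.** *For every $k$,*

$$H_k=\sup\Bigl\{\sum_{i\le k}\bigl[u_i(t_i+1)^\beta-v_it_i^\beta\bigr]:\ t_1\ge\dots\ge t_k\ge0\Bigr\}.\tag{8}$$

*Proof.* During the pooling, every block $B$ of finite ratio satisfies

$$u(I)\le r_B\,v(I)\qquad\text{for every initial segment }I\text{ of }B.\tag{9}$$

Equivalently, $u(J)\ge r_Bv(J)$ for every final segment $J$ of $B$.

This is clear for singletons. Suppose that $B$ is merged with the next block $B'$, where $r_B<r_{B'}$. The new ratio $r$ is finite and lies between the two. Initial segments $I$ of $B$ satisfy $u(I)\le r_Bv(I)\le rv(I)$. Final segments $J$ of $B'$ satisfy $u(J)\ge rv(J)$, by induction if $r_{B'}<\infty$ and trivially if $v(B')=0$. Hence (9) is preserved.

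The final ratios are nonincreasing. If the first is at least $1$, then $H_k=\infty$. The supremum is then infinite too, as one sees by taking $t_i$ equal to a large constant on the first block and to $0$ elsewhere.

Otherwise all ratios are less than $1$. Since $(t_i+1)^\beta$ is nonincreasing in $i$, summation by parts and (9) give, for each block,

$$\sum_{i\in B}\bigl[u_i(t_i+1)^\beta-v_it_i^\beta\bigr]\le\sum_{i\in B}v_i\bigl[r_B(t_i+1)^\beta-t_i^\beta\bigr]\le v(B)\,\Omega(r_B,1)=\Omega\bigl(u(B),v(B)\bigr).$$

Equality holds when $t_i=r_B^s/(1-r_B^s)$ on each block $B$, and this choice is nonincreasing. ∎

Extending $(t_i)_{i\le k}$ by zeros in (8) shows that

$$H_k+\sum_{k<i<j}u_i\le H_{j-1}\qquad\text{for }j>k.\tag{10}$$

### C.2 Proof of Theorem 3

**Necessity.** Suppose that (T) fails at $j$. By Lemma 3 there are $t_1\ge\dots\ge t_{j-1}\ge0$ with

$$D:=\sum_{i<j}\bigl[u_i(t_i+1)^\beta-v_it_i^\beta\bigr]>\Omega(v_{\ge j},u_{\ge j}).$$

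Since $u_{\ge j}>0$, we can define $T\ge0$ by

$$u_{\ge j}\,T^{\beta-1}=\sum_{i<j}u_i(t_i+1)^{\beta-1}.$$

Put $x_i=-t_i$ for $i<j$ and $x_i=1+T$ for $i\ge j$. This vector is nondecreasing. The choice of $T$ gives $E_u'(1)=0$, so $1$ minimizes the convex function $E_u$. By (1),

$$\min E_u-\min E_v\ge E_u(1)-E_v(0)=D+u_{\ge j}T^\beta-v_{\ge j}(T+1)^\beta\ge D-\Omega(v_{\ge j},u_{\ge j})>0 .$$

Every coding close enough to $x$ therefore violates dominance. The reversed order is treated by symmetry.

**Sufficiency.** Let $x$ be a coding, translated so that $0$ minimizes $E_v$ and $x_1\le0\le x_n$. If there is no overweight upper tail with positive codes and no overweight lower tail with negative codes, then $E_u(0)\le E_v(0)$ by (2). By symmetry we may thus assume that some overweight upper tail has only positive codes.

Let $k\ge1$ be the last index with $x_k\le0$. Applying (T) and (10) to that tail shows that $H_k<\infty$. For $j>k$ put

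$$d_j=x_j^\beta-(x_{j-1})_+^\beta>0,\qquad
y_j=\begin{cases}1-(v_{\ge j}/u_{\ge j})^s&\text{if }u_{\ge j}>v_{\ge j},\\0&\text{otherwise.}\end{cases}$$

We claim that, for every $j>k$,

$$\Bigl(H_k+\sum_{k<i<j}u_i\Bigr)y_j^\beta+u_{\ge j}(1-y_j)^\beta\le v_{\ge j}.\tag{11}$$

This is clear if $y_j=0$. Otherwise (10) and (T) bound the first bracket by $\Omega(v_{\ge j},u_{\ge j})$. Formula (1) and the identity $s\beta=s+1$ give

$$\Omega(v_{\ge j},u_{\ge j})\,y_j^\beta=v_{\ge j}\,y_j,\qquad u_{\ge j}(1-y_j)^\beta=v_{\ge j}(1-y_j).$$

Adding these proves (11).

As consensus point for $\pi$ we take

$$y=\Bigl(\sum_{j>k}d_jy_j^\beta\Bigr)^{1/\beta}>0 .$$

Formula (8) with $t_i=-x_i/y$ gives

$$\sum_{i\le k}u_i|x_i-y|^\beta\le\sum_{i\le k}v_i|x_i|^\beta+H_ky^\beta.\tag{12}$$

For $i>k$ we have $x_i^\beta=\sum_{k<j\le i}d_j$. Thus $x_i$ and $y$ are the norms of the vectors $(\mathbf 1_{j\le i})_{j>k}$ and $(y_j)_{j>k}$ in $\ell^\beta$ with weights $d_j$. By Minkowski's inequality,

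$$|x_i-y|^\beta\le\sum_{j>k}d_j\,|\mathbf 1_{j\le i}-y_j|^\beta .$$

Multiply by $u_i$, sum over $i>k$, add $H_ky^\beta$ and apply (11):

$$\begin{aligned}
H_ky^\beta+\sum_{i>k}u_i|x_i-y|^\beta
&\le\sum_{j>k}d_j\Bigl[\Bigl(H_k+\sum_{k<i<j}u_i\Bigr)y_j^\beta+u_{\ge j}(1-y_j)^\beta\Bigr]\\
&\le\sum_{j>k}d_j\,v_{\ge j}=\sum_{i>k}v_ix_i^\beta .
\end{aligned}$$

Together with (12), this gives $E_u(y)\le E_v(0)$.

**Running time.** Keep the blocks on a stack, together with their weights and the partial sums of their $\Omega$-values. To pass from $k$ to $k+1$, push the block $\{k+1\}$ and merge at the top as long as required. There are fewer than $n$ merges in total, so all the $H_k$ are obtained in $O(n)$ steps. ∎

### C.3 Proof of Theorem 4

For $s>0$ define

$$g_s(r)=\frac r{1-r}\,(1-r^s)^{-1/s}.$$

This is an increasing bijection from $[0,1)$ onto $[0,\infty)$, and $\Omega(a,b)=(b-a)\,g_s(a/b)$ for $0\le a<b$.

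**Comparison of the generators.** For $0<r<1$, differentiation gives

$$g_s'(r)=\frac{1-r^{s+1}}{(1-r)^2(1-r^s)^{1+1/s}},\qquad
\frac{g_s''(r)}{g_s'(r)}=\frac2{1-r}+\frac{(s+1)\,r^{s-1}(1-r)}{(1-r^s)(1-r^{s+1})}.$$

With $r=e^{-2\tau}$, the last fraction equals

$$\frac{1-r}{4r^{3/2}}\cdot\frac1{\sinh(s\tau)}\cdot\frac{s+1}{\sinh((s+1)\tau)} .$$

This is strictly decreasing in $s$. If $s'>s$, the quotient $g_{s'}'/g_s'$ is therefore strictly decreasing in $r$. Hence $\Theta=g_{s'}\circ g_s^{-1}$ is increasing and strictly concave, with $\Theta(0)=0$.

**Lowering the exponent.** Suppose that $\pi\preceq_{\alpha,\beta}\rho$. Let $1<\beta'<\beta$ and $s'=1/(\beta'-1)>s$. Consider an overweight upper tail $\{j,\dots,n\}$. By (T), $H_{j-1}$ is finite, so every pooled block $B$ of $\{1,\dots,j-1\}$ has $r_B<1$. Put

$$\omega_B=\frac{v(B)-u(B)}{u_{\ge j}-v_{\ge j}}>0,\qquad r_*=\frac{v_{\ge j}}{u_{\ge j}}<1 .$$

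The hypothesis $\Sigma u\ge\Sigma v$ says that $\sum_B\omega_B\le1$. Condition (T) at $j$ reads

$$\sum_B\omega_B\,g_s(r_B)\le g_s(r_*).$$

Apply Jensen's inequality to $\Theta$, placing any missing weight at $0$:

$$\sum_B\omega_B\,g_{s'}(r_B)\le\Theta\Bigl(\sum_B\omega_B\,g_s(r_B)\Bigr)\le g_{s'}(r_*).\tag{13}$$

The blocks do not depend on the exponent, so this is (T) at $j$ for $\beta'$. The same argument applies in the reversed order. Hence $\pi\preceq_{\alpha,\beta'}\rho$.

For each coding, MEC is continuous in $\beta\in[1,\infty)$. The set of exponents with dominance is thus closed, and so it has one of the three stated forms.

**Every value occurs.** In Example 1, condition (M) holds and the tail $\{3\}$ is overweight. For every $\beta>1$ we have $H_2\ge H_1=\Omega(10,10)=\infty$. So $\beta^*=1$.

Given $\beta_0>1$, choose $c$ in Example 4 so that $\Omega(2,3)+\Omega(1,2)=\Omega(c,c+2)$ at $\beta_0$. This is possible because $\Omega(c,c+2)=2g_s(c/(c+2))$ increases continuously from $0$ to $\infty$. Dominance then holds at $\beta_0$. Suppose that it also held at a larger exponent. The two block ratios $2/3$ and $1/2$ differ and $\Theta$ is strictly concave, so (13) would make the inequality at $\beta_0$ strict. This contradicts the choice of $c$. Hence $\beta^*=\beta_0$. ∎
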